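# Asymptotic entropic uncertainty relations for correlated random bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study entropic uncertainty relations for random bases which are not independent. The bases arise from a single Haar distributed basis of $\mathbb C^N$ by applying unitary matrices $W$, weighted by an arbitrary probability measure $\mu$ that does not depend on this basis. We show that, with high probability, the minimal average Shannon entropy equals the value of an explicit variational problem involving only the traces $\mathrm{Tr}\,W^\dagger W'$. The error tends to zero as $N\to\infty$, uniformly in $\mu$. The leading term is $(1-\lambda)\ln N$, where $\lambda$ is the top eigenvalue of the normalized trace kernel, and no choice of the initial basis improves on it by more than $\ln 2$.

For two bases related by a matrix $U$ with prescribed spectrum and Haar distributed eigenvectors, the minimal sum of entropies is $(1-|\mathrm{Tr}\,U|/N)\ln N+O(1)$. We prove that this remains true when the two outcomes are guessed by two observers holding quantum memories of any finite dimension. For a Haar unitary this gives the bound $\ln N-O(1)$ in the presence of quantum memory.

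## I. Introduction

An entropic uncertainty relation bounds from below the average entropy of several measurements, uniformly over the measured state. In finite dimension the subject goes back to Deutsch [1] and to Maassen and Uffink [2]. Surveys can be found in [3, 4].

Random bases are the main source of strong relations for many measurements. Following Hayden et al. [5] and Fawzi et al. [6], Adamczak, Latała, Puchała and Życzkowski [7] proved that $L$ independent Haar bases of $\mathbb C^N$ typically have average entropy at least $(1-1/L)\ln N-C$ in every state. This answered a question of Wehner and Winter [3]. Metric versions were given in [8]. Recently Adamczak, Bednorz, Bednorz and Godlewski [9] found, for fixed $L$, the additive constant and the next term of the expansion.

All these results assume that the bases are independent. In many natural families they are not. Examples are the bases in which one observable is measured at different times, the cyclic shifts of one basis, and two bases related by a unitary matrix with a given spectrum. We therefore ask: *what replaces the coefficient $1-1/L$, and the additive constant, when the random bases are correlated?*

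We answer this question for all families obtained by applying fixed unitary matrices to one Haar basis. The family may be infinite and may depend on $N$ in any way. Regard the unitary matrices as unit vectors with respect to the normalized trace. Then $1/L$ is replaced by the largest average squared overlap of these vectors with a single unit vector. A nonlinear version of the same problem gives the minimal entropy up to $o(1)$, see Theorem 4. As consequences we obtain the sharp relation for two bases with prescribed spectrum (Corollary 6), and a relation for time averages governed by the prolate spheroidal functions of Slepian, Landau and Pollak [10] (Corollary 7).

For two bases we also show that quantum memory lowers the optimal bound by at most a universal constant, see Theorem 9. To our knowledge this is new even for independent bases, where the relations of Berta et al. [11] and of Coles and Piani [12] lose a term $\ln\ln N$.

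As in [7], our starting point is a uniform estimate on submatrices. The separation of large outcome probabilities, followed by conditioning on the corresponding basis vectors, is also used in [9]. The new difficulty is that adding bases adds no randomness, so concentration of measure does not improve with their number. We overcome it by sampling a small subfamily, in the spirit of Maurey's empirical method, and by a covering argument in a norm adapted to the family. The result with memory uses interpolation of analytic families of matrices.

Section II recalls earlier relations and introduces the variational problem. Section III states the norm estimates. The main theorem is proved in Section IV, and quantum memory is treated in Section V. Section VI contains final remarks. The remaining proofs are given in the Appendices.

## II. Entropic uncertainty relations

Write $\eta(p)=-p\ln p$, $H(p)=\sum_j\eta(p_j)$ and $h(a)=\eta(a)+\eta(1-a)$. Throughout, $N\ge2$ and
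$$\Lambda=\ln N,\qquad \kappa=1-\gamma\simeq0.42,$$
where $\gamma$ is the Euler constant. The letter $C$ denotes universal constants, which may change between occurrences.

Let $X$ and $Z$ be the outcomes of measuring a system $A$ in two bases with transition matrix $U$, and let $c(U)=\max|U_{ij}|$. By [11], every state of $AB_1B_2$ satisfies
$$H(X|B_1)+H(Z|B_2)\ge-\ln c(U)^2, \tag{1}$$
where the entropies are conditional von Neumann entropies. For trivial $B_1,B_2$ this is the Maassen–Uffink relation. For a Haar unitary, the right-hand side and its refinement in [12] equal $\ln N-\ln\ln N+O(1)$ with high probability [7, Propositions 10 and 11].

Without memory, and for a fixed number $L$ of independent Haar bases, the expected minimal sum of entropies is [9, Theorem 2.1]
$$(L-1)\Big(\ln N-\kappa-\frac{\pi^2/6-1+o(1)}{\ln N}\Big). \tag{2}$$

We now describe our setting. Let $V\in U(N)$ have columns $v_1,\dots,v_N$. Each $W\in U(N)$ defines a basis $(Wv_j)_j$, in which a unit vector $\psi$ has outcome probabilities $p_j^{\psi,W}=|\langle Wv_j|\psi\rangle|^2$. For a Borel probability measure $\mu$ on $U(N)$ put
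$$D(\mu,V)=\min_\psi\int H(p^{\psi,W})\,d\mu(W).$$
By concavity, allowing mixed states does not change the minimum.

Let $\tau=N^{-1}\mathrm{Tr}$. Denote by $\mathcal M$ the space of $N\times N$ matrices with inner product $\langle A,B\rangle=\tau(A^\dagger B)$ and norm $\|\cdot\|_2$. Unitary matrices are unit vectors of $\mathcal M$. Define
$$\lambda(\mu)=\max_{\|\xi\|_2=1}\int|\langle W,\xi\rangle|^2\,d\mu(W).$$
This is the top eigenvalue of the operator on $L^2(\mu)$ with kernel $\tau(W^\dagger W')$, which we call the *trace kernel*. If $\mu$ gives equal weights to $W_1,\dots,W_L$, then $\lambda=\|\Gamma\|/L$, where $\Gamma_{\ell\ell'}=\tau(W_\ell^\dagger W_{\ell'})$ and $\|\cdot\|$ is the operator norm.

Finally, set
$$\Phi(a)=h(a)+(1-a)(\Lambda-\kappa),\qquad F(\mu)=\min_{\|\xi\|_2=1}\int\Phi\big(|\langle W,\xi\rangle|^2\big)\,d\mu(W).$$
Since $h$ is nonnegative and concave,
$$0\le F(\mu)-(1-\lambda(\mu))(\Lambda-\kappa)\le h(\lambda(\mu)). \tag{3}$$
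The function $\Phi$ is concave, and $\Phi'(a)\le\ln(e^\kappa/(Na))$. Integrating the positive part of this bound shows that $\Phi$ is almost decreasing:
$$\Phi(a')\le\Phi(a)+2/N\qquad\text{for }0\le a\le a'\le1. \tag{4}$$

We begin with a bound which involves no randomness.

**Proposition 1.** *For every $\mu$ and every $V\in U(N)$,*
$$D(\mu,V)\le(1-\lambda(\mu))\ln N+\ln2 .$$

*Proof.* Let $\|\xi\|_2=1$. The weights $w_j=\|\xi v_j\|^2/N$ sum to one. For $w_j>0$ put $\psi_j=\xi v_j/\|\xi v_j\|$ and $a_j(W)=p_j^{\psi_j,W}$. Then
$$D(\mu,V)\le\int\sum_jw_jH(p^{\psi_j,W})\,d\mu(W), \tag{5}$$
and by the Cauchy–Schwarz inequality
$$\sum_jw_ja_j(W)=\frac1N\sum_j|\langle v_j|W^\dagger\xi|v_j\rangle|^2\ge|\langle W,\xi\rangle|^2. \tag{6}$$
It remains to use $H(p^{\psi_j,W})\le\ln2+(1-a_j(W))\ln N$ and to optimize over $\xi$. ∎

## III. Norms of truncations of random matrices

From now on $V$ is Haar distributed. We use the following inequality of Meckes and Meckes [13]. If $f:U(n)\to\mathbb R$ is $K$-Lipschitz for the Hilbert–Schmidt norm, then under the Haar measure
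$$\mathbb P(f\ge\mathbb Ef+s)\le\exp\big(-ns^2/(12K^2)\big),\qquad s\ge0. \tag{7}$$
It applies in particular to functions of a uniform unit vector of $\mathbb C^n$. We also use that the unit sphere of $\mathbb C^n$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^{2n}$ points.

The phrase "for large $N$" always refers to a universal threshold. We fix the parameters
$$m=\lceil\Lambda^3\rceil,\qquad T=\Lambda^{20},\qquad k=\lfloor mN/T\rfloor .$$

The first lemma is a version of [7, Lemma 17] for correlated bases. Given $W_1,\dots,W_m\in U(N)$ and $S\subset\{1,\dots,N\}$, let $J_S$ be the matrix with columns $W_\ell v_j$, where $\ell\le m$ and $j\in S$.

**Lemma 2.** *For large $N$ and any fixed $W_1,\dots,W_m$, with probability at least $1-1/N$,*
$$\|J_S^\dagger J_S-\Gamma\otimes\mathrm{Id}\|\le\Lambda^{-4}\qquad\text{for all }S\text{ with }|S|\le k .$$

The second lemma concerns truncation by the size of the entries. For a matrix $A$ and $r\ge1$ define $A^{(r)}$ by
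$$A^{(r)}_{ij}=A_{ij}\Big(1-\frac r{\sqrt N|A_{ij}|}\Big)_+ .$$
Thus $A^{(r)}$ keeps the part of each entry which exceeds $r/\sqrt N$ in modulus.

**Lemma 3.** *Let $A=V^\dagger A_*V$, where $A_*$ is fixed, $\|A_*\|\le1$ and $\mathrm{Tr}A_*=0$. For large $N$, with probability at least $1-1/N$,*
$$\|A^{(r)}\|\le Cr^{-1/3}\qquad\text{for all }r=1,2,4,8,\dots$$

Both lemmas are proved in Appendix A.

## IV. Asymptotic relations for correlated bases

Our main result is the following.

**Theorem 4.** *Let $\mu$ be any deterministic probability measure on $U(N)$ and let $V$ be Haar distributed. Then*
$$\mathbb P\Big(|D(\mu,V)-F(\mu)|\le C(\ln N)^{-1/7}\Big)\ge1-2\exp(-N/\ln^3N).$$

By (3) and Proposition 1, a Haar basis is typically within $\ln2+\kappa+o(1)$ of the best initial basis, whatever the family.

For $L$ matrices with equal weights we have $\lambda\ge1/L$, with equality exactly when they are orthogonal in $\mathcal M$. In that case the choice $\xi=W_1$ gives $F=(1-1/L)(\ln N-\kappa)$. Thus $L\le N$ cyclic shifts of a single Haar basis have the same minimal average entropy, up to $o(1)$, as is given by (2) for independent bases.

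Independent bases are obtained by drawing the $W_\ell$ independently from the Haar measure and conditioning on them. Then $\mathbb E|\lambda-1/L|\le1/N$, so Theorem 4 contains Theorems 13 and 16 of [7].

When the trace kernel has a spectral gap, the variational problem can be solved. In the next three statements $N\to\infty$, and $o(1)$ denotes a term tending to zero in probability. Their proofs are in Appendix C.

**Corollary 5.** *Let $\mu=\mu_N$, let $\lambda\ge\lambda'$ be the two largest eigenvalues of the trace kernel, and let $\varphi$ be a normalized top eigenfunction. If $(\lambda-\lambda')\ln N\to\infty$, then*
$$D(\mu,V)=(1-\lambda)(\ln N-\kappa)+\int h(\lambda|\varphi|^2)\,d\mu+o(1).$$

**Corollary 6.** *Consider two bases with transition matrix $U=V^\dagger WV$, where $W=W_N$ is deterministic, and put $t=|\tau(W)|$. Let $D_N$ be the minimal sum of the two entropies. If $t\ln N\to\infty$, then*
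$$D_N=(1-t)(\ln N-\kappa)+2h\Big(\frac{1+t}2\Big)+o(1).$$
*If $t\ln N\to s<\infty$, then*
$$D_N=\ln N-\kappa+2\min_{0\le a\le1}\Big(h(a)-s\sqrt{a(1-a)}\Big)+o(1).$$

Since $c(U)\ge t$, the Maassen–Uffink bound stays bounded for fixed $t\in(0,1)$, while the true minimum is of order $\ln N$.

For the last corollary, let $\lambda_0$ be the top eigenvalue of the kernel $\sin(\Omega(x-y))/(\pi(x-y))$ on $L^2[-1,1]$. It is simple, and its normalized eigenfunction $\chi_0$ is the first prolate spheroidal function [10].

**Corollary 7.** *Fix $\Omega>0$. Let a Hamiltonian have Haar distributed eigenvectors and $N$ equally spaced eigenvalues running from $-\Omega$ to $\Omega$. Measure the evolving state in a fixed basis, and average the entropy over times in $[-1,1]$. The minimum of this average over all initial states is*
$$\Big(1-\frac{\pi\lambda_0}{2\Omega}\Big)(\ln N-\kappa)+\frac12\int_{-1}^1h\Big(\frac{\pi\lambda_0}{\Omega}\chi_0(x)^2\Big)dx+o(1).$$

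We turn to the proof of Theorem 4. On the unit ball of $\mathbb C^N$ define
$$\mathsf H(z)=\sum_j\eta(|z_j|^2),\qquad G(z)=\sum_j|z_j|^2\ln\min(N|z_j|^2,T).$$
The squared derivative of the $j$-th term with respect to $|z_j|$ is at most $C\Lambda^2|z_j|^2+C/N$ for $\mathsf H$, and at most $C(\ln T)^2|z_j|^2+C/N$ for $G$ when $N$ is large. Hence $\mathsf H$ is $C\Lambda$-Lipschitz and $G$ is $C\ln T$-Lipschitz. For a uniform unit vector $u\in\mathbb C^n$, the formula of Jones [14] gives
$$\ln n-\kappa\le\mathbb E\,\mathsf H(u)=\sum_{i=2}^n\frac1i\le\ln(n+1)-\kappa. \tag{8}$$
We also use that $|\eta(b)-\eta(b')|\le\eta(|b-b'|)$ for $b,b'\in[0,1]$ with $|b-b'|\le1/2$.

Let $\nu=m^{-1}\sum_{\ell\le m}\delta_{W_\ell}$. For a unit vector $\psi$ write
$$z_\ell=V^\dagger W_\ell^\dagger\psi,\qquad p_{\ell j}=|z_{\ell j}|^2,\qquad S_\ell=\{j:p_{\ell j}>T/N\},\qquad b_\ell=\sum_{j\notin S_\ell}p_{\ell j}.$$
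The set $S=\bigcup_\ell S_\ell$ has at most $k$ elements, and
$$\Lambda-\mathsf H(z_\ell)=G(z_\ell)+\sum_{j\in S_\ell}p_{\ell j}\ln\frac{Np_{\ell j}}T. \tag{9}$$
Put
$$R(b)=b\ln b+\kappa b+(1-b)\ln T .$$
For large $N$ this function decreases on $[0,1]$, and $R(1)=\kappa$.

The next lemma, proved in Appendix B, says that the small probabilities of a minimizer carry almost as much entropy as those of a random vector with the same mass.

**Lemma 8.** *For large $N$ and any fixed $W_1,\dots,W_m$, with probability at least $1-2/N$, every $\psi$ attaining $D(\nu,V)$ satisfies*
$$\frac1m\sum_\ell G(z_\ell)\le\frac1m\sum_\ell R(b_\ell)+C\Lambda^{-1/7}.$$

*Proof of Theorem 4.* We may assume that $N$ is large. The function $V\mapsto D(\mu,V)$ is $C\Lambda$-Lipschitz. By (7) it is within $C\Lambda^{-1/2}$ of its mean with the required probability. It remains to estimate the mean.

*Upper bound.* Let $\xi$ attain $F(\mu)$, and use the states $\psi_j$ from Proposition 1. The quantities $w_j$, $\psi_j$ and $a_j(W)$ depend on $V$ only through $v_j$. Given $v_j$, the other columns form a Haar basis of $v_j^\perp$. Thus (8) with $n=N-1$ gives
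$$\mathbb E\big[H(p^{\psi_j,W})\,\big|\,v_j\big]\le\Phi(a_j(W)).$$
Combining (5), the concavity of $\Phi$, (6) and (4), we obtain $\mathbb ED(\mu,V)\le F(\mu)+2/N$.

*Reduction to $m$ bases.* Draw $W_1,\dots,W_m$ from $\mu$, independently of each other and of $V$, and let $\nu$ be their empirical measure. A minimum of averages is at least the average of the minima, so
$$\mathbb ED(\mu,V)\ge\mathbb ED(\nu,V). \tag{10}$$

Clipping the argument of $\Phi$ to $[1/N,1-1/N]$ changes $\Phi$ by at most $C\Lambda/N$ and makes it $2\Lambda$-Lipschitz. Let $\epsilon_\ell$ be independent random signs. Symmetrization and the contraction principle [15, Theorem 4.12] give
$$F(\mu)-\mathbb EF(\nu)\le\frac{C\Lambda}m\,\mathbb E\sup_{\|\xi\|_2=1}\Big|\sum_\ell\epsilon_\ell|\langle W_\ell,\xi\rangle|^2\Big|+\frac{C\Lambda}N .$$
The supremum is the norm of a signed sum of $m$ rank-one projections on $\mathcal M$. The squared Hilbert–Schmidt norm of this sum has mean $m$. Therefore
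$$\mathbb EF(\nu)\ge F(\mu)-C\Lambda^{-1/2}. \tag{11}$$

*Lower bound for $m$ bases.* Fix $W_1,\dots,W_m$, assume that the conclusions of Lemmas 2 and 8 hold, and let $\psi$ be a minimizer. Define
$$\theta(b)=\eta(b)+b(\Lambda-\kappa),\qquad\Theta(z)=\mathsf H(z)+\theta(1-\|z\|^2).$$
Inserting Lemma 8 into (9) gives
$$D(\nu,V)\ge\frac1m\sum_\ell\Theta(z_\ell|_{S_\ell})-C\Lambda^{-1/7}. \tag{12}$$

Define $K:\mathbb C^m\otimes\mathbb C^S\to\mathcal M\otimes\mathbb C^S$ by $K(e_\ell\otimes e_j)=W_\ell\otimes e_j$. Then $K^\dagger K=\Gamma\otimes\mathrm{Id}$, so Lemma 2 gives
$$\|J_Sx\|^2\le\|Kx\|^2+\Lambda^{-4}\|x\|^2 .$$
Hence $J_S$ is the map $x\mapsto(Kx,\Lambda^{-2}x)$ followed by a contraction. Applying the adjoint to $\psi$, we find matrices $\xi_j$ with $\sum_{j\in S}\|\xi_j\|_2^2\le1$ and a vector $y$ with $\|y\|\le1$ such that
$$z_{\ell j}=\langle W_\ell,\xi_j\rangle+\Lambda^{-2}y_{\ell j}\qquad(\ell\le m,\ j\in S).$$
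The vector $\tilde z_\ell=(\langle W_\ell,\xi_j\rangle)_{j\in S_\ell}$ lies in the unit ball, within $\Lambda^{-2}$ of $z_\ell|_{S_\ell}$. Replacing $z_\ell|_{S_\ell}$ by $\tilde z_\ell$ in (12) thus costs at most $C/\Lambda$.

Write $\xi_j=\sqrt{\beta_j}\,\hat\xi_j$ with $\|\hat\xi_j\|_2=1$. Add an index $0$, with $\beta_0=1-\sum_{j\in S}\beta_j$ and an arbitrary unit vector $\hat\xi_0\in\mathcal M$. Put $a_{\ell j}=|\langle W_\ell,\hat\xi_j\rangle|^2$ for $j\in S_\ell$, and $a_{\ell j}=0$ otherwise. We have $\eta(\beta a)\ge\beta\eta(a)$, the function $\theta$ is concave, and $\eta(a)+\theta(1-a)=\Phi(a)$. Summing over $j\in S\cup\{0\}$, we get
$$\Theta(\tilde z_\ell)=\sum_j\eta(\beta_ja_{\ell j})+\theta\Big(\sum_j\beta_j(1-a_{\ell j})\Big)\ge\sum_j\beta_j\Phi(a_{\ell j})\ge\sum_j\beta_j\Phi\big(|\langle W_\ell,\hat\xi_j\rangle|^2\big)-\frac2N,$$
where the last step is (4). For each $j$, the average of $\Phi(|\langle W_\ell,\hat\xi_j\rangle|^2)$ over $\ell$ is at least $F(\nu)$.

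We conclude that $D(\nu,V)\ge F(\nu)-C\Lambda^{-1/7}$ with probability at least $1-3/N$. Since $D\ge0$ and $F\le\Lambda+1$, the same bound holds for the mean over $V$. Together with (10) and (11), this ends the proof. ∎

## V. Two measurements and quantum memory

The preceding proof takes union bounds over states. This is not available when the state includes a memory of unbounded dimension. For two bases a different argument shows that the leading term is unchanged.

**Theorem 9.** *Let $W\in U(N)$ be fixed and let $V$ be Haar distributed. Let $X$ and $Z$ be the outcomes of measuring $A=\mathbb C^N$ in the bases $(v_j)$ and $(Wv_j)$. With probability at least $1-1/N$, all states of $AB_1B_2$, for all finite-dimensional $B_1$ and $B_2$, satisfy*
$$H(X|B_1)+H(Z|B_2)\ge(1-|\tau(W)|)\ln N-C .$$

For two bases $\lambda=(1+|\tau(W)|)/2$, so by Proposition 1 the bound is optimal up to the value of $C$. Letting $B_2$ purify $AB_1$ gives the bipartite form
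$$H(X|B)+H(Z|B)\ge H(A|B)+(1-|\tau(W)|)\ln N-C .$$

If $W$ is an independent Haar unitary, then $|\tau(W)|\le N^{-1/2}$ with probability at least $1-1/N$. For two independent Haar bases we may therefore replace the right-hand side of (1) by $\ln N-C$. For such bases and trivial $B$, the bipartite form is known with a sharp constant [9, Theorem 2.4].

The proof rests on a deterministic lemma. Maassen and Uffink used the Riesz–Thorin theorem for the matrix $U$. We let the matrix vary with the interpolation parameter, as in Stein's theorem [17]. Interpolation with complex powers of states is a standard tool for entropy inequalities [18], and was applied to uncertainty relations with memory in [19].

**Lemma 10.** *Let $U$ be the transition matrix of two bases. Let $U(w)$ be a matrix function, analytic near the strip $0\le\mathrm{Re}\,w\le1$ and bounded on it. Assume that for some $\beta\in\mathbb R$, $M\ge0$, $d>0$ and all real $s$,*
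$$U(0)=U,\qquad U'(0)=-\beta U,\qquad\|U(is)\|\le e^{Ms^2},\qquad\max_{x,z}|U(1+is)_{xz}|\le d .$$
*Then, for finite-dimensional $B_1,B_2$ and every state,*
$$H(X|B_1)+H(Z|B_2)\ge-2\ln d-2\beta-2M .$$

The constant function $U(w)=U$ gives (1).

*Proof.* Purify the state by an auxiliary system. Let $a_x$ and $b_z$ be the components of the purification along the two bases of $A$. They are vectors in the remaining systems, and
$$a_x=\sum_zU_{xz}b_z,\qquad\sum_x\|a_x\|^2=\sum_z\|b_z\|^2=1 .$$
Let $\rho_x$ be the marginal of $|a_x\rangle\langle a_x|$ on $B_1$, and $\sigma_z$ the marginal of $|b_z\rangle\langle b_z|$ on $B_2$. Put $\rho=\sum_x\rho_x$ and $\sigma=\sum_z\sigma_z$. Taking all powers on the supports, define
$$P_x(w)=\rho^{-w/2}\rho_x^{w/2},\qquad Q_z(w)=\sigma^{-w/2}\sigma_z^{w/2},$$
$$g(w)=e^{Mw^2}\sum_{x,z}U(w)_{xz}\,\langle P_x(\bar w)a_x|Q_z(w)b_z\rangle .$$
The function $g$ is analytic and bounded on the strip, and $g(0)=1$.

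On the line $\mathrm{Re}\,w=0$ the operators $P_x$ and $Q_z$ are contractions, so $|g|\le1$.

On the line $\mathrm{Re}\,w=1$ we have $\sum_xP_xP_x^\dagger\le\mathrm{Id}$ and $\sum_zQ_zQ_z^\dagger\le\mathrm{Id}$. The two families act on different systems, so $\langle P_xa_x|Q_zb_z\rangle=\langle Q_z^\dagger a_x|P_x^\dagger b_z\rangle$. Consequently, on this line,
$$|g|\le e^Md\,\Big(\sum_{x,z}\|Q_z^\dagger a_x\|^2\Big)^{1/2}\Big(\sum_{x,z}\|P_x^\dagger b_z\|^2\Big)^{1/2}\le e^Md .$$

The three lines theorem gives $|g(w)|\le(e^Md)^w$ for $w\in[0,1]$. Hence $\mathrm{Re}\,g'(0)\le M+\ln d$. On the other hand,
$$g'(0)=-\beta+\frac12\sum_x\mathrm{Tr}\,\rho_x(\ln\rho_x-\ln\rho)+\frac12\sum_z\mathrm{Tr}\,\sigma_z(\ln\sigma_z-\ln\sigma),$$
and the two sums equal $-H(X|B_1)$ and $-H(Z|B_2)$. ∎

*Proof of Theorem 9.* The conditional entropies are nonnegative, so we may assume that $N$ is large. Multiplying $W$ by a phase, we may also assume that $t=\tau(W)\ge0$. Let $U=V^\dagger WV$. The analytic family will have two parts: one removes the trace of $U$, and the other removes the remaining large entries.

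For $|u|=1$ and $|\zeta|\le1$ put
$$f(\zeta,u)=u-\frac{t(1+u)(1-\zeta)}{1+t-\zeta(t-\bar u)},$$
where the fraction is read as zero if $t(1+u)=0$. Otherwise $|t-\bar u|<1+t$, so in all cases $f(\cdot,u)$ is analytic near the closed disc. Direct calculation gives
$$f(0,u)=\frac{u-t}{1+t},\qquad f(1,u)=u,\qquad\partial_\zeta f(1,u)=tu .$$
Moreover $|f|\le1$. Indeed, if $t(1+u)\ne0$ and $\zeta\ne1$, then
$$\mathrm{Re}\,\frac1{1-\bar uf}=\frac1t\,\mathrm{Re}\Big(\frac{1+t}{1+\bar u}+\frac\zeta{1-\zeta}\Big)\ge\frac1t\Big(\frac{1+t}2-\frac12\Big)=\frac12 .$$

Define $f(\zeta,U)$ by the spectral theorem, and consider the matrix $A=f(0,U)=(U-t)/(1+t)$. We have $\|f(\zeta,U)\|\le1$, and the Schwarz lemma gives $\|f(\zeta,U)-A\|\le2|\zeta|$.

Lemma 3 applies to $A$. Assume that its conclusion holds, and write $A$ as the finite sum $\sum_{n\ge0}A_n$, where
$$A_0=A-A^{(1)},\qquad A_n=A^{(2^{n-1})}-A^{(2^n)}\quad(n\ge1).$$
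The entries of $A_n$ have modulus at most $2^n/\sqrt N$, and $\|A_n\|\le C2^{-n/3}$. Set
$$U(w)=f(N^{-w/2},U)-\sum_{n\ge1}(1-4^{-nw})^2A_n .$$
Then $U(0)=U$ and $U'(0)=-\frac12t\Lambda\,U$. On the imaginary axis,
$$\|U(is)\|\le1+Cs^2\sum_{n\ge1}n^22^{-n/3}\le e^{Ms^2}$$
with a universal $M$. For $\mathrm{Re}\,w=1$ we write
$$U(w)=\big(f(N^{-w/2},U)-A\big)+A_0+\sum_{n\ge1}\big(2\cdot4^{-nw}-4^{-2nw}\big)A_n .$$
Every entry is therefore at most $(2+1+3\sum_{n\ge1}2^{-n})/\sqrt N=6/\sqrt N$ in modulus. Lemma 10 yields the lower bound $(1-t)\Lambda-2\ln6-2M$. ∎

## VI. Concluding remarks

For families generated from one Haar basis, the minimal average entropy is determined up to $o(1)$ by the pairwise traces of the generating unitaries. In particular, the coefficient $1-1/L$ of Wehner and Winter needs only orthogonality of these unitaries, which is much weaker than independence of the bases.

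Several questions remain. We have not tried to optimize the exponent $1/7$ in Theorem 4. By (2) it cannot exceed $1$, and for a fixed number of independent bases the expansion of [9] is finer than ours. The constant in Theorem 9 is not sharp, and we do not know whether quantum memory changes the additive constants of Corollary 6. Finally, Lemma 10 is restricted to two observers. We do not know whether the leading term of Theorem 4 persists for three or more bases when each outcome is guessed by a different observer with a quantum memory.

## Appendix A: Proofs of the norm estimates

*Proof of Lemma 2.* It suffices to treat $|S|=k$. Fix $\ell,\ell'$ and unit vectors $x,y$. The function $V\mapsto\langle Vx|W_\ell^\dagger W_{\ell'}|Vy\rangle$ is 2-Lipschitz and has mean $\Gamma_{\ell\ell'}\langle x|y\rangle$. By (7), it deviates from this mean by more than $\Lambda^{-8}$ with probability at most $4\exp(-N\Lambda^{-16}/C)$.

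Take a union bound over $\ell,\ell'$, over $S$, and over $x,y$ in a $1/4$-net of the unit sphere of $\mathbb C^S$. The number of events is at most
$$m^2\binom Nk9^{4k}\le\exp(CN\Lambda^{-17}\ln\Lambda).$$
Thus, with probability at least $1-1/N$, each of the $m^2$ blocks of $J_S^\dagger J_S-\Gamma\otimes\mathrm{Id}$ has norm at most $2\Lambda^{-8}$ for every $S$. The whole matrix then has norm at most $2m\Lambda^{-8}\le\Lambda^{-4}$. ∎

*Proof of Lemma 3.* We have $A^{(r)}=0$ for $r\ge\sqrt N$, so let $r<\sqrt N$.

The entries of $A$ are centered 2-Lipschitz functions of $V$. Hence $\mathbb E|A_{ij}|^4\le C/N^2$, and
$$\mathbb E|A^{(r)}_{ij}|^2\le\frac N{r^2}\,\mathbb E|A_{ij}|^4\le\frac C{Nr^2}.$$
The law of $A^{(r)}$ is invariant under conjugation by diagonal unitaries, so distinct entries of one row are orthogonal in $L^2$. It follows that $\mathbb E\|A^{(r)}x\|\le C/r$ whenever $\|x\|\le1$.

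*Sparse vectors.* The map $A_{ij}\mapsto A^{(r)}_{ij}$ is 1-Lipschitz on $\mathbb C$, so $V\mapsto\|A^{(r)}x\|$ is 2-Lipschitz for $\|x\|\le1$. Take $1/2$-nets in the unit spheres of all coordinate subspaces of dimension $\lfloor N/r\rfloor$. Together they have at most $\exp(C(N/r)\ln(er))$ points. By (7), outside an event of probability $e^{-N/r}$,
$$\|A^{(r)}x\|\le C\sqrt{\ln(er)/r}\qquad\text{whenever }\|x\|\le1,\ |\mathrm{supp}\,x|\le N/r. \tag{A1}$$

*Flat vectors.* Suppose that $\|x\|\le1$ and $\max_j|x_j|^2\le r/N$. A row of a contraction has at most $N/r^2$ entries of modulus greater than $r/\sqrt N$. For two contractions $A$ and $\tilde A$, the Cauchy–Schwarz inequality in each row therefore gives
$$\|(A^{(r)}-\tilde A^{(r)})x\|^2\le\frac{2N}{r^2}\cdot\frac rN\,\|A-\tilde A\|_{HS}^2 .$$
So $V\mapsto\|A^{(r)}x\|$ is $\sqrt{8/r}$-Lipschitz, and (7) gives
$$\mathbb P\big(\|A^{(r)}x\|>C/\sqrt r\big)\le e^{-5N}. \tag{A2}$$

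Now take a $1/2$-net of the unit sphere of $\mathbb C^N$ with at most $25^N$ points. Split each point into its coordinates with $|x_j|^2>r/N$ and the remaining ones. Apply (A1) to the first part and (A2) to the second. We get $\|A^{(r)}\|\le C\sqrt{\ln(er)/r}\le Cr^{-1/3}$ outside an event of probability $2e^{-\sqrt N}$. A union bound over the dyadic values $r<\sqrt N$ finishes the proof. ∎

## Appendix B: Proof of Lemma 8

Write $\lambda=\lambda(\nu)$ and $\varepsilon=\Lambda^{-1/6}$. We prove the estimate with the error $C\varepsilon(\ln T)^{3/2}$, which is at most $C\Lambda^{-1/7}$. There are two cases, and which one occurs does not depend on $V$.

### 1. The case $\lambda\ge\varepsilon^4$

Here we show that a minimizer is close to the span of a few basis vectors. Let $E_I$ be the range of $J_I$, let $\Pi_I$ be the orthogonal projection onto it, and put $k_0=\lfloor m\sqrt N\rfloor$.

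We first claim that the following holds with probability at least $1-1/N$. For all $I$ with $|I|\le k_0$, all unit vectors $\phi\in E_I$ and all $\ell$, the vector $y=(V^\dagger W_\ell^\dagger\phi)|_{I^c}$ satisfies
$$G(y)\le b\ln b+\kappa b+1/\Lambda,\qquad\text{where }b=\|y\|^2. \tag{B1}$$

To see this, fix $I$ and $\ell$ and condition on $(v_j)_{j\in I}$. This determines $E_I$, whose dimension is at most $mk_0$. For a given $\phi\in E_I$ it also determines $b$, and $y$ is uniform on the sphere of radius $\sqrt b$ in $\mathbb C^{I^c}$. By (8), the conditional mean of $G(y)$ is at most
$$b\ln b+\kappa b+\ln\frac N{N-k_0}.$$
By (7), this value is exceeded by more than $1/(2\Lambda)$ with probability at most $\exp(-N/\Lambda^3)$. A $1/N$-net of the sphere of $E_I$, together with all choices of $I$ and $\ell$, gives at most $\exp(Cmk_0\Lambda)$ events. Since $mk_0\Lambda\le C\sqrt N\Lambda^7$, the union bound and continuity prove the claim.

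Assume now (B1) and the conclusion of Lemma 2. The latter gives, for every unit vector $\psi$ and every $I$ with $|I|\le k$,
$$\frac1m\sum_\ell\sum_{j\in I}p_{\ell j}=\frac1m\|J_I^\dagger\psi\|^2\le(\lambda+\Lambda^{-4})\|\Pi_I\psi\|^2. \tag{B2}$$

Let $\psi$ be a minimizer and take $I=\{j:\max_\ell p_{\ell j}>N^{-1/2}\}$, so that $|I|\le k_0$. In (9), the logarithm is at most $\Lambda/2$ for $j\notin I$ and at most $\Lambda$ for $j\in I$, while $G\le\ln T$. Proposition 1 and (B2), applied to $S$ and to $I$, give
$$\lambda\Lambda-\ln2\le\Lambda-D(\nu,V)\le\ln T+\frac\Lambda2(\lambda+\Lambda^{-4})\big(1+\|\Pi_I\psi\|^2\big).$$
Hence
$$1-\|\Pi_I\psi\|^2\le\frac{4\ln T}{\lambda\Lambda}\le4\varepsilon^2\ln T .$$
So $\psi$ is within $C\varepsilon\sqrt{\ln T}$ of a unit vector $\phi\in E_I$.

Put $b'_\ell=\sum_{j\notin I}p_{\ell j}$. The coordinates in $I$ contribute at most $(1-b_\ell')\ln T$ to $G(z_\ell)$. For the other coordinates we use (B1) for $\phi$ and the continuity estimates for $G$ and $\eta$. This yields
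$$G(z_\ell)\le R(b'_\ell)+C\varepsilon(\ln T)^{3/2}.$$
Finally, $b_\ell\le b'_\ell+k_0T/N\le b'_\ell+N^{-1/3}$. As $R$ is decreasing, it follows that $R(b'_\ell)\le R(b_\ell)+1/\Lambda$. This proves the lemma in the first case.

### 2. The case $\lambda<\varepsilon^4$

Since $R\ge\kappa$, it is enough to show that, with probability at least $1-1/N$,
$$\bar G_\psi(V):=\frac1m\sum_\ell G(V^\dagger W_\ell^\dagger\psi)\le\kappa+C\varepsilon(\ln T)^{3/2}\qquad\text{for all unit }\psi. \tag{B3}$$

*A covering.* Let $\|x\|_*$ be $m^{-1/2}$ times the operator norm of the $N\times m$ matrix with columns $W_\ell^\dagger x$. This is a norm on $\mathbb C^N$. For a uniform unit vector $u$, the inner products $\langle W_\ell^\dagger u|W_{\ell'}^\dagger u\rangle$ have means $\Gamma_{\ell'\ell}$ and variances at most $C/N$. Bounding the operator norm of the fluctuation by its Hilbert–Schmidt norm, we get
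$$\mathbb E\|u\|_*^2\le\lambda+C/\sqrt N\le2\varepsilon^4 .$$

The dual Sudakov inequality of Pajor and Tomczak-Jaegermann [16] states that the Euclidean unit ball can be covered by $\exp(CN(\mathbb E\|u\|_*)^2/\varepsilon^2)$ balls of radius $\varepsilon$ in the norm $\|\cdot\|_*$. Let $\mathcal N$ be the set of their centers, so that $|\mathcal N|\le\exp(CN\varepsilon^2)$.

For $x\in\mathcal N$ let $E^x=\mathrm{span}\{W_\ell^\dagger x:\ell\le m\}$. Let $O$ be independent of $V$ and Haar distributed on the group of unitaries fixing $E^x$ pointwise. For a unit vector $\phi$ put
$$Y_{x,\phi}(V)=\mathbb E_O\,G(V^\dagger O\phi).$$
Set $\delta=C_1\varepsilon(\ln T)^{3/2}$, where $C_1$ is a sufficiently large universal constant.

*The conditional means.* The function $Y_{x,\phi}(V)$ is $C\ln T$-Lipschitz in $V$ and in $\phi$. By (8) its mean is at most $\kappa$, so (7) gives
$$\mathbb P(Y_{x,\phi}>\kappa+\delta)\le\exp(-C_1^2N\varepsilon^2\ln T/C).$$
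Moreover, $Y_{x,\phi}$ depends on the unit vector $\phi$ only through its projection onto $E^x$. It is thus enough to consider $\phi$ in a fixed subspace of dimension at most $m+1$. Take a union bound over $x\in\mathcal N$ and over a $1/\Lambda$-net of the sphere of this subspace. With probability at least $1-1/(2N)$,
$$Y_{x,\phi}(V)\le\kappa+2\delta\qquad\text{for all }x\in\mathcal N\text{ and all unit }\phi. \tag{B4}$$

*The fluctuations.* Fix a unit vector $\psi$ and choose $x\in\mathcal N$ with $\|\psi-x\|_*\le\varepsilon$. If $O$ and $O'$ fix $E^x$, then $(O-O')W_\ell^\dagger x=0$ for all $\ell$. Hence
$$\frac1m\sum_\ell\|(O-O')W_\ell^\dagger\psi\|^2=\frac1m\sum_\ell\|(O-O')W_\ell^\dagger(\psi-x)\|^2\le\varepsilon^2\|O-O'\|_{HS}^2 .$$
For fixed $V$, the function $O\mapsto\bar G_\psi(O^\dagger V)$ is therefore $C\varepsilon\ln T$-Lipschitz on a copy of $U(n)$ with $n\ge N-m$. Its mean is
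$$\bar Y_\psi(V)=\frac1m\sum_\ell Y_{x,W_\ell^\dagger\psi}(V).$$
We have $\bar Y_\psi(O^\dagger V)=\bar Y_\psi(V)$, and $O^\dagger V$ has the same law as $V$. So (7) yields
$$\mathbb P\big(\bar G_\psi(V)>\bar Y_\psi(V)+\delta\big)\le\exp(-C_1^2N\ln T/C).$$

A $1/\Lambda$-net of the unit sphere of $\mathbb C^N$ has at most $(3\Lambda)^{2N}\le T^N$ points. For large $C_1$, the union bound and (B4) give $\bar G_\psi\le\kappa+3\delta$ on the net with probability at least $1-1/N$. Since $\bar G_\psi$ is $C\ln T$-Lipschitz in $\psi$, (B3) follows. ∎

## Appendix C: Proofs of Corollaries 5, 6 and 7

By Theorem 4 it suffices in each case to evaluate $F(\mu)$.

*Proof of Corollary 5.* Define $\Sigma$ on $\mathcal M$ by $\Sigma\xi=\int\langle W,\xi\rangle W\,d\mu(W)$. It has the same nonzero eigenvalues as the trace kernel, and we set $\lambda'=0$ if there is only one. Its normalized top eigenvector $\xi_0$ satisfies $|\langle W,\xi_0\rangle|^2=\lambda|\varphi(W)|^2$. Taking $\xi=\xi_0$ gives the upper bound.

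If $\xi$ attains $F(\mu)$, then by (3)
$$(\lambda-\lambda')\big(1-|\langle\xi,\xi_0\rangle|^2\big)\le\lambda-\langle\xi,\Sigma\xi\rangle\le\frac{\ln2}{\Lambda-\kappa}.$$
Hence $\|\xi-\xi_0\|_2\to0$ after adjusting the phase. The lower bound follows from $\langle\xi,\Sigma\xi\rangle\le\lambda$ and the uniform continuity of $h$. ∎

*Proof of Corollary 6.* Take $\mu=\frac12(\delta_{\mathrm{Id}}+\delta_W)$, so that $D_N=2D(\mu,V)$. The eigenvalues are $(1\pm t)/2$, and $|\varphi|=1$. The first statement is thus a case of Corollary 5.

For the second, put $\alpha=\arccos t$. The angles $\arccos|\langle\mathrm{Id},\xi\rangle|$ and $\arccos|\langle W,\xi\rangle|$ sum to at least $\alpha$, and every pair of nonnegative angles with sum $\alpha$ occurs. By (4), up to $O(1/N)$ the number $2F(\mu)$ equals
$$\min_{0\le\vartheta\le\alpha}\Big[h(\cos^2\vartheta)+h(\cos^2(\alpha-\vartheta))+\big(1-t\cos(\alpha-2\vartheta)\big)(\Lambda-\kappa)\Big].$$
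It remains to use $\alpha\to\pi/2$ and $t\Lambda\to s$, and to substitute $a=\cos^2\vartheta$. ∎

*Proof of Corollary 7.* Write the Hamiltonian as $V^\dagger\mathcal EV$ with $\mathcal E$ diagonal. The amplitude of outcome $j$ at time $x$ is $\langle e^{ix\mathcal E}v_j|V\psi\rangle$. So the minimum in question is $D(\mu,V)$, where $\mu$ is the law of $e^{ix\mathcal E}$ for $x$ uniform on $[-1,1]$.

The trace kernel is a Riemann sum. It differs from $\sin(\Omega(x-y))/(\Omega(x-y))$ by $O(1/N)$, uniformly in $x,y\in[-1,1]$. On $L^2([-1,1],dx/2)$ the latter kernel has the simple top eigenvalue $\pi\lambda_0/(2\Omega)$, with normalized eigenfunction $\sqrt2\chi_0$. Therefore $\lambda=\pi\lambda_0/(2\Omega)+O(1/N)$, the spectral gap stays bounded away from zero, and $|\varphi|^2\to2\chi_0^2$ in $L^1$. Corollary 5 gives the result. ∎

## References

[1] D. Deutsch, Phys. Rev. Lett. **50**, 631 (1983).

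[2] H. Maassen and J. B. M. Uffink, Phys. Rev. Lett. **60**, 1103 (1988).

[3] S. Wehner and A. Winter, New J. Phys. **12**, 025009 (2010).

[4] P. J. Coles, M. Berta, M. Tomamichel and S. Wehner, Rev. Mod. Phys. **89**, 015002 (2017).

[5] P. Hayden, D. Leung, P. W. Shor and A. Winter, Commun. Math. Phys. **250**, 371 (2004).

[6] O. Fawzi, P. Hayden and P. Sen, J. ACM **60**, 44 (2013).

[7] R. Adamczak, R. Latała, Z. Puchała and K. Życzkowski, *Asymptotic entropic uncertainty relations*, J. Math. Phys. **57**, 032204 (2016), arXiv:1412.7065.

[8] R. Adamczak, *Metric and classical fidelity uncertainty relations for random unitary matrices*, arXiv:1608.06658.

[9] R. Adamczak, A. Bednorz, W. Bednorz and P. Godlewski, *Sharp entropy uncertainty for Haar bases*, arXiv:2612.47349.

[10] D. Slepian and H. O. Pollak, Bell Syst. Tech. J. **40**, 43 (1961); H. J. Landau and H. O. Pollak, ibid. **40**, 65 (1961).

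[11] M. Berta, M. Christandl, R. Colbeck, J. M. Renes and R. Renner, Nature Phys. **6**, 659 (2010).

[12] P. J. Coles and M. Piani, Phys. Rev. A **89**, 022112 (2014).

[13] E. Meckes and M. Meckes, Electron. Commun. Probab. **18**, no. 78 (2013).

[14] K. R. W. Jones, J. Phys. A **23**, L1247 (1990).

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).

[16] A. Pajor and N. Tomczak-Jaegermann, Proc. Amer. Math. Soc. **97**, 637 (1986); see also [15, Section 3.3].

[17] E. M. Stein, Trans. Amer. Math. Soc. **83**, 482 (1956).

[18] M. M. Wilde, Proc. R. Soc. A **471**, 20150338 (2015).

[19] L. Gao, M. Junge and N. LaRacuente, *Uncertainty principle for quantum channels*, Proc. IEEE Int. Symp. Inf. Theory (2018).
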